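# Linearly Many Triangle Inequalities Suffice: Sparse SDP Relaxations of Normalized Cut, Transduction, and Other Cut Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bie and Cristianini (2006) relaxed the normalized cut problem on $n$ points to a semi-definite program (SDP) with $O(n)$ constraints, and proved that its value is only the spectral bound. This bound can be too small by a factor of order $n$. The relaxation of Arora, Rao and Vazirani loses only $O(\sqrt{\log n})$, but it has $\Theta(n^3)$ triangle inequalities.

We prove that $n$ triangle inequalities, selected in randomized polynomial time, already give the factor $O(\sqrt{\log n})$. More generally, for $2\le m\le n$, a selection of $m$ of them gives the factor $O((n/m)\sqrt{\log m})$. In the worst case, every selection loses at least a constant times $n/m$ times the integrality gap of the full relaxation on $m$ points. The main tool is a sparsification theorem: any nonnegative sum of path inequalities follows, up to a factor $1+\varepsilon$, from positive semi-definiteness and $O(n/\varepsilon^2)$ triangle inequalities. We also apply it to transduction and to max-cut.

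**Keywords:** normalized graph cut, semi-definite programming, triangle inequalities, sparsification, integrality gap, transduction, max-cut

## 1. Introduction

Consider a sample $V$ of $n\ge2$ points with a symmetric nonnegative *affinity matrix* $\mathbf A$. We view $\mathbf A$ as a weighted graph, with loops allowed. We assume that the graph is connected, since otherwise it has a cut of cost zero.

**Graph cut clustering** The normalized cut (NCut) problem of Shi and Malik (2000) asks for a balanced bipartition of $V$ that cuts little affinity. The problem is NP-hard, and convex relaxations provide lower bounds on its optimum. The ratio of the optimum to such a bound is the *gap* of the relaxation. We ask how many three-point constraints an SDP relaxation needs to have a small gap.

**Graph cut transduction** In transduction some labels are given, and the cut must agree with them. One graph may be used with many training sets, so here it is useful to select the constraints before the labels are known.

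### 1.1 Spectral, SDP and Flow Bounds

De Bie and Cristianini (2006) gave an SDP relaxation with $n+1$ linear constraints, and a cascade of cheaper ones with $m+1$ constraints. By their Theorems 2 and 6, every level from the spectral relaxation up to the basic SDP has the same value $\sigma_2$, the second eigenvalue of the normalized Laplacian. The gap of this bound is $O(n)$, as follows from Kwok et al. (2013), and cycles attain this order.

Multicommodity flows give the gap $O(\log n)$ (Leighton and Rao, 1999). The SDP with all triangle inequalities gives $O(\sqrt{\log n})$ (Arora, Rao and Vazirani, 2009). Its gap is unbounded (Devanur et al., 2006), and a recent preprint gives the lower bound $\Omega(\sqrt{\log n}/(\log\log n)^3)$ for infinitely many $n$ (OpenAI, 2026).

For a given graph, Carathéodory's theorem shows that $O(n^2)$ triangle inequalities suffice. We know of no smaller general bound in the literature. Flow algorithms (Arora and Kale, 2007; Sherman, 2009) use path inequalities, but a path of length $r$ stands for $r-1$ triangles. We count the triangles themselves, because by duality a single constraint would suffice if arbitrary sums were allowed.

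Linear-size sparsification is known for sums of positive semi-definite matrices (Batson, Spielman and Srivastava, 2012; de Carli Silva, Harvey and Sato, 2016). It does not apply directly, because the matrix of a triangle inequality is indefinite.

### 1.2 Paper Outline

Our results concern the size and tightness of relaxations. We do not claim a better approximation ratio than $O(\sqrt{\log n})$, or a faster algorithm for attaining it.

- Section 2 constructs a cascade whose level $m$ has $m$ triangle inequalities and gap $O((n/m)\sqrt{\log m})$, and proves the corresponding lower bound. At level $n$, the gap falls from $\Theta(n)$ to $O(\sqrt{\log n})$ with at most twice the constraints of the basic SDP.
- Section 3 shows that one set of $n$ triangle inequalities gives the gap $O(\log^{5/2}n)$ for all training sets at once.
- Section 4 treats general demands and max-cut.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

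## 2. Sparse Relaxations of the Normalized Cut Problem

Put $\mathbf d=\mathbf{A1}$, $\mathbf D=\operatorname{diag}(\mathbf d)$ and $s=\mathbf 1'\mathbf d$. A *configuration* $x=(x_v)_{v\in V}$ assigns a Euclidean vector to each point. Table 1 collects the notation.

| Symbol | Definition |
|---|---|
| $\mu_v$ | $d_v/s$, a probability measure on $V$ |
| $c_e$ | $\mathbf A(u,v)/s$, the capacity of the edge $e=uv$, $u\neq v$ |
| $c(S)$ | total capacity of the edges leaving $S$ |
| $b(S)$ | $\mu(S)(1-\mu(S))$ |
| $\delta(u,v)$ | $\lVert x_u-x_v\rVert^2$ |
| $Q(x)$ | $\sum_{e=uv}c_e\,\delta(u,v)$ |
| $\operatorname{Var}_\mu(x)$ | $\min_z\sum_v\mu_v\lVert x_v-z\rVert^2$ |

*Table 1: Notation.*

The NCut cost of $S$ is $c(S)/b(S)$, and $\mathrm{opt}$ denotes its minimum over $\emptyset\ne S\ne V$.

These quantities make sense for any *network*, meaning a connected graph with positive capacities and a positive probability measure $\mu$. Up to a common scaling of the capacities, every network comes from an affinity matrix. Indeed, take $\mathbf A(u,v)=c_{uv}$ for $u\ne v$, and $\mathbf A(v,v)=K\mu_v-\sum_{u\ne v}c_{uv}$ with $K$ large.

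### 2.1 The SDP Relaxation with Selected Triangle Inequalities

For a set $\mathcal T$ of ordered triples of points, consider

$$
\mathbf P_{\mathcal T}\left\{
\begin{array}{ll}
\inf_{\Gamma,q}&\langle\Gamma,(\mathbf D-\mathbf A)/s\rangle\\
\text{s.t.}&\Gamma\succeq0,\quad \operatorname{diag}(\Gamma)=q\mathbf 1,\quad \langle\Gamma,\mathbf{dd}'/s^2\rangle=q-1,\\
&q-\Gamma_{uv}-\Gamma_{vw}+\Gamma_{uw}\ge0\quad\text{for }(u,v,w)\in\mathcal T.
\end{array}\right.
$$

We write $\mathrm{sdp}(\mathcal T)$ for its value. The relaxation of De Bie and Cristianini is $\mathbf P_\emptyset$.

Define the *triangle form*

$$T(u,v,w)=\delta(u,v)+\delta(v,w)-\delta(u,w)=2\langle x_u-x_v,\,x_w-x_v\rangle .$$

A configuration *satisfies* $\mathcal T$ if $T(u,v,w)\ge0$ for every triple in $\mathcal T$. Triples with a repeated point are always satisfied and can be discarded.

**Proposition 1** *We have $\mathrm{sdp}(\mathcal T)=\min\{Q(x):\operatorname{Var}_\mu(x)=1,\ x\text{ satisfies }\mathcal T\}\le\mathrm{opt}$.*

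**Proof** Write a feasible $\Gamma$ as the Gram matrix of $x$. The objective is $Q(x)$. The constraints say that all $x_v$ have the same norm, that $\operatorname{Var}_\mu(x)=1$, and that $x$ satisfies $\mathcal T$.

Conversely, let $x$ have variance 1 and satisfy $\mathcal T$. Replace $x_v$ by $(x_v,t\mathbf e_v)$, where the $\mathbf e_v$ are the standard basis vectors. This adds $2t^2$ to every squared distance between distinct points, so $\mathcal T$ remains satisfied. The new vectors are affinely independent and hence lie on a sphere. Move its center to the origin and rescale to variance 1. The resulting feasible points have objective tending to $Q(x)$ as $t\to0$.

Finally, $x=\mathbf 1_S/\sqrt{b(S)}$ has variance 1, satisfies all triples, and has $Q(x)=c(S)/b(S)$. ■

For $\mathcal T=\emptyset$ this recovers the value $\sigma_2$ in Theorem 6 of De Bie and Cristianini. Our main result describes what $m$ triples can achieve.

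**Theorem 2** *For every affinity matrix and every integer $0\le m\le n$, there is a set $\mathcal T$ of at most $m$ triples such that*

$$\mathrm{sdp}(\mathcal T)\ \le\ \mathrm{opt}\ \le\ C\,\frac{n}{m+1}\sqrt{\log(m+2)}\ \mathrm{sdp}(\mathcal T).$$

*For rational input, such a set can be found in expected polynomial time.*

The next two subsections prove this theorem, with one ingredient deferred to Appendix A.

### 2.2 Replacing Paths by Few Triangles

We use the following extension of the Batson–Spielman–Srivastava theorem.

**Lemma 3 (Cohen, Nelson and Woodruff, 2016, Theorem 5)** *Suppose that $\sum_i z_iz_i'\preceq\mathbf I$, $\sum_i\|z_i\|^2\le\tau$ and $0<\gamma<1$. In polynomial time one can find weights $\omega_i\ge0$, at most $C\tau/\gamma^2$ of them nonzero, with $\|\sum_i(\omega_i-1)z_iz_i'\|\le\gamma$.*

We also use the lemma for $\tau<1$, a case that follows from $\tau=1$. If $\tau\le\gamma$, take all weights zero. Otherwise apply the lemma to $z_i/\sqrt\tau$ with error $\gamma/\tau$.

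A *path* is a sequence $P=(v_0,\dots,v_r)$ of distinct points. Put

$$G_P=\sum_{i=1}^r\delta(v_{i-1},v_i),\qquad H_P=\delta(v_0,v_r).$$

Both are zero if $P$ has at most one point. The *path inequality* $H_P\le G_P$ follows from $r-1$ triangle inequalities. For a weighted sum of path inequalities, far fewer are needed.

**Theorem 4** *Let finitely many paths on $N$ points be given, with weights $f_P\ge0$, and let $0<\varepsilon\le1$. There is a set $\mathcal T$ of at most $CN/\varepsilon^2$ triples such that every configuration satisfying $\mathcal T$ obeys*

$$\sum_Pf_PH_P\le(1+\varepsilon)\sum_Pf_PG_P .$$

*It can be found in expected time polynomial in the input size and $1/\varepsilon$.*

**Proof** We repeatedly delete a random half of the points from all paths, as in a skip list (Pugh, 1990). We follow the two quadratic forms

$$M=\sum_Pf_P(G_P+H_P),\qquad \Delta=\sum_Pf_P(G_P-H_P).$$

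Forms are identified with their symmetric matrices. Inequalities proved for scalar configurations extend to vectors by summing over coordinates.

*Deleting one point.* Close each path with at least two points into a cycle, by adding a step between its ends. Then $G_P+H_P$ is the sum of $\delta$ over the steps of the cycle.

Delete a point $v$ with cyclic neighbors $u$ and $w$, where $u=w$ if the path has two points. Then $G_P+H_P$ decreases by $T(u,v,w)$. The form $G_P-H_P$ changes as follows.

- If $v$ is an inner point of the path, it decreases by $T(u,v,w)$.
- If $v$ is an end, $u$ is its neighbor on the path and $w\neq u$ is the other end, it decreases by $T(v,u,w)$.
- If the path has two points, it stays zero.

Deleting the last point of a path changes nothing.

*One round.* Suppose that $N'$ points remain, and let $0<\theta<1$. Delete each point independently with probability $1/2$, and call the new forms $\widetilde M,\widetilde\Delta$. We will select triples, at most $CN'/\theta^2$ in expectation, such that every configuration satisfying them obeys

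$$M-\widetilde M\ge-\theta M,\qquad \Delta-\widetilde\Delta\ge-\theta M. \tag{1}$$

The surviving points cut each cycle into arcs, which we call *blocks*. If at most one point of a cycle survives, the whole cycle is one block. Let $M^{(\ell)}$ be the part of $M$ contributed by blocks with exactly $\ell$ steps.

A given step lies in at most $\ell$ arcs of $\ell$ steps. Such an arc can be a block only if its $\ell-1$ inner points are deleted. Hence $\mathbb E M^{(\ell)}\preceq\ell2^{1-\ell}M$. With $M^\dagger$ the pseudoinverse, the numbers $\tau_\ell=\operatorname{tr}(M^\dagger M^{(\ell)})$ therefore satisfy

$$\mathbb E\tau_\ell\le\ell\,2^{1-\ell}N'. \tag{2}$$

Carry out the deletions one at a time. This writes each left side of (1) as a sum $\sum_tf_tT_t$ of triangle forms, each carrying the weight of its path. We treat the two sums separately and in the same way.

For a scalar configuration $y$ we have $T_t(y)=2(\alpha_t'y)(\beta_t'y)$, where $\alpha_t$ and $\beta_t$ are differences of two basis vectors. The three points of $t$ lie in one block, and a block with $\ell$ steps produces at most $\ell$ triples. By Cauchy–Schwarz, $\delta(u,v)$ for two points of such a block is at most $\ell$ times the sum of $\delta$ over its steps. So if $I_\ell$ indexes the triples from blocks with $\ell$ steps, then

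$$\sum_{t\in I_\ell}f_t\alpha_t\alpha_t'\preceq\ell^2M^{(\ell)},\qquad \sum_{t\in I_\ell}f_t\beta_t\beta_t'\preceq\ell^2M^{(\ell)}.$$

In particular $\alpha_t,\beta_t$ lie in the range of $M$ when $f_t>0$. Put $R=(M^\dagger)^{1/2}$ and

$$z_t=\sqrt{\frac{f_t}{2\ell^2}}\begin{pmatrix}R\alpha_t\\R\beta_t\end{pmatrix},\qquad t\in I_\ell .$$

Since $M^{(\ell)}\preceq M$, we have $\sum_{I_\ell} z_tz_t'\preceq\mathbf I$ and $\sum_{I_\ell}\|z_t\|^2\le\tau_\ell$.

Apply Lemma 3 with $\gamma=\theta/(8\ell^4)$. Evaluating the error matrix between the vectors $(M^{1/2}y,0)$ and $(0,M^{1/2}y)$ gives

$$\Big|\sum_{t\in I_\ell}(\omega_t-1)f_tT_t(y)\Big|\le4\ell^2\gamma\,M(y)=\frac{\theta}{2\ell^2}M(y).$$

Select the triples with $\omega_t>0$. If they are satisfied, then $\sum_t\omega_tf_tT_t\ge0$, and summing the errors over $\ell$ proves (1). By (2), the expected number of selected triples is at most

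$$C\theta^{-2}N'\sum_{\ell\ge1}\ell^92^{1-\ell}=O(N'/\theta^2).$$

*All rounds.* In round $j=0,1,\dots$ use $\theta_j=\frac{\varepsilon}{40}(4/5)^j$, so that $\sum_j\theta_j=\varepsilon/8$. In expectation, $N2^{-j}$ points enter round $j$. The expected total number of triples is thus at most

$$CN\varepsilon^{-2}\sum_j(25/32)^j=O(N/\varepsilon^2).$$

Run $\lceil\log_2(4N)\rceil$ rounds. With probability at least $1/2$, no point survives and the number of triples is at most four times this bound. Repeat until both events occur.

Let $M_j,\Delta_j$ be the forms before round $j$, evaluated at a configuration that satisfies all selected triples. The first part of (1) gives $M_j\le e^{1/8}M_0$ for all $j$. The final $\Delta$ is zero, so the second part gives

$$\Delta_0\ge-\frac{\varepsilon}{8}e^{1/8}M_0\ge-\frac\varepsilon7M_0 .$$

Since $(1+\varepsilon/7)/(1-\varepsilon/7)\le1+\varepsilon$, the theorem follows. ■

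### 2.3 A Cascade with Fewer Triangles Than Points

Let $\mathbf L$ be the matrix of $Q$. Apply Lemma 3 with $\gamma=1/2$ to the vectors $\sqrt{c_{uv}}(\mathbf L^\dagger)^{1/2}(\mathbf e_u-\mathbf e_v)$. This gives new capacities on at most $Cn$ edges, whose form lies between $Q/2$ and $3Q/2$. We keep $\mu$ unchanged, so all cut costs and relaxation values change by a factor in $[1/2,3/2]$. From now on we assume that the network is *sparse* in this sense, and write $\mathcal E$ for its edge set.

A *flow* $f$ assigns weights $f_P\ge0$ to the simple paths of the network. It is *feasible* if $\sum_{P\ni e}f_P\le c_e$ for each edge $e$. Put $H_f=\sum_Pf_PH_P$.

To use fewer than $n$ triples, we cut the paths of a flow at a few edges and handle the pieces by Cauchy–Schwarz. For $F\subseteq\mathcal E$, let $P-F$ be the set of pieces left when the edges of $F$ are removed from $P$.

**Lemma 5** *For every feasible flow $f$ and real $k\ge1$, there is $F\subseteq\mathcal E$ with $|F|\le8|\mathcal E|/k$ such that, for all $\xi\in\mathbb R^{\mathcal E}$,*

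$$\|\xi\|_*^2:=\sum_Pf_P\sum_{\sigma\in P-F}\Big(\sum_{e\in\sigma}\xi_e\Big)^2\le64k\sum_ec_e\xi_e^2 .$$

**Proof** Start with $\mathcal E_0=\mathcal E$. At stage $j$, put each edge of $\mathcal E_j$ into $F_j$ independently with probability $p_j=\min(1,2^j/k)$.

For $e\in P\cap\mathcal E_j$, let $n_j(P,e)$ count the edges of $\mathcal E_j$ in the piece of $P-F_j$ that contains $e$. Set it to zero if $e\in F_j$. Its expectation is at most $1+2\sum_{i\ge1}(1-p_j)^i\le2/p_j$. Define

$$\lambda_j(e)=\sum_{P\ni e}f_P\,n_j(P,e),\qquad \mathcal E_{j+1}=\{e\in\mathcal E_j:\lambda_j(e)>32c_e/p_j\}.$$

Markov's inequality gives $\mathbb E|\mathcal E_{j+1}|\le|\mathcal E_j|/16$. So with probability at least $1/2$, both $|\mathcal E_{j+1}|\le|\mathcal E_j|/4$ and $|F_j|\le4p_j|\mathcal E_j|$. Resample until this holds. Once $p_j=1$, all $\lambda_j(e)$ vanish and the process ends. The set $F=\bigcup_jF_j$ has size at most $\sum_j4(2^j/k)4^{-j}|\mathcal E|\le 8|\mathcal E|/k$.

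Let $\xi^j$ be the restriction of $\xi$ to $\mathcal E_j\setminus\mathcal E_{j+1}$. Each piece of $P-F$ lies within a piece of $P-F_j$, so Cauchy–Schwarz gives

$$\|\xi^j\|_*^2\le\sum_{e\in\mathcal E_j}\lambda_j(e)(\xi^j_e)^2\le32k\,2^{-j}\sum_ec_e(\xi_e^j)^2 .$$

Since $\|\cdot\|_*$ is a seminorm, $\|\xi\|_*\le\sum_j\|\xi^j\|_*$. Cauchy–Schwarz over $j$ completes the proof. ■

**Proposition 6** *There is an absolute constant $C_1\ge1$ with the following property. For every feasible flow $f$ in a sparse network and every $k\ge1$, some set $\mathcal T$ of at most $C_1n/k$ triples ensures that $H_f(x)\le390k\,Q(x)$ for all $x$ satisfying $\mathcal T$.*

**Proof** Take $F$ from Lemma 5. For each path $P$ that meets $F$, let $\bar P$ list the endpoints of the $F$-edges of $P$, in order and without repetition. All paths $\bar P$ together use at most $2|F|$ points. Apply Theorem 4 to them with weights $f_P$ and $\varepsilon=1$. This gives at most $C_1n/k$ triples, and none if $F$ is empty.

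Let $x$ satisfy these triples, and put $\xi_{uv}=\|x_u-x_v\|$. The squared distance between the ends of a piece $\sigma$ is at most $(\sum_{e\in\sigma}\xi_e)^2$. A path that avoids $F$ is a single piece. Any other path, say from $u$ to $v$ with $\bar P$ running from $\bar u$ to $\bar v$, obeys

$$H_P\le3\big(\delta(u,\bar u)+H_{\bar P}+\delta(\bar v,v)\big).$$

The first and last terms are zero or belong to the outer pieces of $P$. Each step of $\bar P$ is an edge of $F$ or joins the ends of an inner piece. Using $\sum f_PH_{\bar P}\le2\sum f_PG_{\bar P}$, we obtain

$$H_f\le6\|\xi\|_*^2+6\sum_{e\in F}c_e\xi_e^2\le(384k+6)\,Q .\qquad■$$

It remains to choose the flow. The expander flows of Arora, Rao and Vazirani would lead to a factor $\sqrt{\log n}$ at every level. The following refinement, proved in Appendix A, gives $\sqrt{\log m}$.

**Proposition 7** *For every network and every $k\ge1$, there is a feasible flow $f$ such that all configurations obey*

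$$\mathrm{opt}\cdot\operatorname{Var}_\mu(x)\le C\sqrt{\log(2+n/k)}\,\big(kQ(x)+H_f(x)\big).$$

**Proof of Theorem 2** Pass to a sparse network and put $k=2C_1n/(m+1)\ge1$. Take $f$ from Proposition 7 and $\mathcal T$ from Proposition 6. Then $|\mathcal T|\le(m+1)/2$, so $|\mathcal T|\le m$. Every $x$ of variance 1 that satisfies $\mathcal T$ has

$$\mathrm{opt}\le C\sqrt{\log(m+3)}\cdot391k\,Q(x).$$

Proposition 1 now gives the stated bounds.

To compute a suitable flow, maximize $\alpha$ over feasible flows subject to $kQ+H_f\succeq\alpha\operatorname{Var}_\mu$. With one set of edge-flow variables for each pair of points, this is an SDP of polynomial size. It suffices to solve it within a factor 2 and decompose the flow into paths. The constructions in Lemma 5 and Theorem 4 take expected polynomial time. ■

### 2.4 Discussion

#### 2.4.1 Can the Cascade Be Tighter?

Let $\operatorname{gap}(N)$ be the supremum, over networks with at most $N$ points, of the gap when *all* triples are imposed. Thus $1\le\operatorname{gap}(N)\le C\sqrt{\log N}$ for $N\ge2$.

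**Theorem 8** *For $0\le m\le n-2$, there is an affinity matrix on $n$ points for which every set $\mathcal T$ of at most $m$ triples has*

$$\frac{\mathrm{opt}}{\mathrm{sdp}(\mathcal T)}\ge\frac1C\cdot\frac n{m+1}\operatorname{gap}(m+2).$$

**Proof** Take a network on $N\le m+2$ points whose gap is at least $\operatorname{gap}(m+2)/2$, and sparsify it. We obtain a network with at most $CN$ edges and optimum $\mathrm{opt}_0$. It has a configuration $x$ of variance 1 that satisfies all triples and has cost $0<Q_0\le6\,\mathrm{opt}_0/\operatorname{gap}(m+2)$. For $e=uv$ put $w_e=c_e\delta(u,v)/Q_0$, so that $\sum_ew_e=1$.

Subdivide each edge $e$ with $\lfloor(n-N)w_e\rfloor$ new points, and use any remaining new points to subdivide further. There are now $n$ points. The edge $e$ has become a path with $\ell_e\ge(n-N)w_e$ edges, and we give each of them capacity $c_e$. Give each new point mass $\theta$, and scale the old masses by $1-(n-N)\theta$.

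A cut that splits the old points has at least its old capacity, and its balance tends to its old balance as $\theta\to0$. The NCut cost of any other cut tends to infinity. Fix $\theta$ so small that the new optimum is at least $\mathrm{opt}_0/2$ and the old points have total mass at least $1/2$.

Now let $\mathcal T$ be given. Suppose that its triples involve $t_e$ inner points of the path replacing $e$, so that $\sum_et_e\le3m$. For $e=uv$, this path has a stretch of at least $\ell_e/(t_e+1)$ edges with no involved inner point. Assign $x_u$ before the stretch and $x_v$ after it, and interpolate linearly along it.

Every involved point now carries an old vector, so $\mathcal T$ is satisfied. The variance is at least $1/2$. The cost is at most

$$Q_0\sum_e\frac{w_e(t_e+1)}{\ell_e}\le Q_0\min\Big\{1,\frac{3m+CN}{n-N}\Big\}\le Q_0\,\frac{3m+(C+1)N}{n}.$$

Since $N\le m+2$, Proposition 1 completes the proof. ■

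The factor $n/m$ in Theorem 2 is therefore necessary. The remaining factor $\sqrt{\log m}$ cannot be lowered without improving the bound of Arora, Rao and Vazirani for the full relaxation. Given the result of OpenAI (2026), Theorem 2 is sharp up to $O((\log\log m)^3)$ for infinitely many $m$ and all $n\ge m+2$.

#### 2.4.2 Other Additional Constraints

De Bie and Cristianini suggest bounding $q$, or giving opposite labels to two dissimilar points. Neither lowers the order of the gap on the cycle of even length $n$, where $\mathrm{opt}=4/n$. The regular polygon on the unit circle has $q=1$, assigns opposite vectors to opposite points, and costs $1-\cos(2\pi/n)=\Theta(n^{-2})$.

#### 2.4.3 Complexity

By Proposition 1, the diagonal constraints can be dropped if the normalization is written as $\operatorname{Var}_\mu=1$. Level $m$ then has one $n\times n$ matrix variable and at most $m+1$ linear constraints, as in the cascade of De Bie and Cristianini. Their interior-point estimate $O(m^2n^{2.5})$ thus applies once $\mathcal T$ is known. It does not include the selection of $\mathcal T$, for which we claim only polynomial time.

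## 3. Transduction

Let $V_+$ and $V_-$ be disjoint nonempty sets of labeled points. A set *separates* them if it contains one and avoids the other. Let $\mathrm{opt}_{\rm tr}$ be the least NCut cost of such a set.

The subspace trick of De Bie and Cristianini imposes the labels by requiring that, for some vector $z$, the Gram vectors equal $z$ on $V_+$ and $-z$ on $V_-$. Let $\mathrm{sdp}_{\rm tr}(\mathcal T)\le\mathrm{opt}_{\rm tr}$ be the value of $\mathbf P_{\mathcal T}$ with this requirement added.

### 3.1 One Flow That Dominates All Others

The next lemma is the minimax argument of Räcke (2008), applied to shallow trees.

**Lemma 9** *Every network has a feasible flow $f^*$ such that $H_f(x)\le C\log^2n\cdot H_{f^*}(x)$ for all feasible flows $f$ and all $x$.*

**Proof** Consider trees $\Theta$ on $V$, whose edges may be arbitrary pairs, in which every path has at most $2\log_2n$ edges. For $uv\in\Theta$, let $\kappa_{uv}=c(S)$, where $S$ is a component of $\Theta-uv$. A *routing* of $\Theta$ sends $\kappa_{uv}$ along one simple network path from $u$ to $v$, for each $uv\in\Theta$.

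A feasible flow $f$ sends at most $\kappa_{uv}$ between the two components of $\Theta-uv$. Cauchy–Schwarz along tree paths therefore gives

$$H_f\le2\log_2n\sum_{uv\in\Theta}\kappa_{uv}\delta(u,v).$$

It now suffices to find a convex combination of routings that loads each edge $e$ by at most $Cc_e\log n$, and to divide it by $C\log n$. By the minimax theorem and continuity, it is enough to prove the following: for any positive edge lengths $\ell_e$, some routing has total weighted length at most $C\log n\sum_ec_e\ell_e$.

Let $\rho$ be the shortest-path metric of these lengths. Fakcharoenphol, Rao and Talwar (2004) construct random nested partitions $(\Pi_i)_{i\in\mathbb Z}$, running from singletons to $\{V\}$, with two properties. The blocks of $\Pi_i$ have diameter at most $2^i$. Moreover, the first level $i(u,v)$ at which $u\ne v$ share a block satisfies $\mathbb E\,2^{i(u,v)}\le C\rho(u,v)\log n$.

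Let a singleton represent itself, and let each larger block inherit the representative of a largest child. Join the representatives of its other children to this point. This defines a tree $\Theta$.

Going up the hierarchy, the block size at least doubles whenever the representative changes. So tree paths have at most $2\log_2n$ edges. The tree path from $u$ to $v$ has $\rho$-length at most $4\cdot2^{i(u,v)}$. Routing along shortest paths thus has total weighted length

$$\sum_{uv\in\Theta}\kappa_{uv}\rho(u,v)\le4\sum_{uv\in\mathcal E}c_{uv}2^{i(u,v)}.$$

The expectation of the right side is at most $C\log n\sum_ec_e\ell_e$. ■

### 3.2 One Set of Triangles for All Training Sets

We say that a pseudometric $\rho$ *dominates* $x$ if $\rho\ge\delta$. For a probability measure $\nu$ on $V$, put

$$\operatorname{cost}(\rho)=\sum_{e=uv}c_e\rho(u,v),\qquad \operatorname{spr}_\nu(\rho)=\max_\varphi\ \mathbb E_{u,v\sim\nu}|\varphi(u)-\varphi(v)|,$$

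where $u,v$ are independent and $\varphi$ ranges over the 1-Lipschitz functions for $\rho$.

The dual of the linear program $\max_fH_f(x)$ over feasible flows asks for edge lengths under which each path $P$ has length at least $H_P$. Taking shortest-path distances shows that

$$\text{some }\rho\text{ dominating }x\text{ has }\operatorname{cost}(\rho)\le\max_fH_f(x). \tag{3}$$

**Theorem 10** *For every affinity matrix and $0\le m\le n$, there is a set $\mathcal T$ of at most $m$ triples such that, simultaneously for all $V_+,V_-$,*

$$\mathrm{opt}_{\rm tr}\le C\frac n{m+1}\log^{5/2}n\cdot\mathrm{sdp}_{\rm tr}(\mathcal T).$$

**Proof** Pass to a sparse network, and apply Proposition 6 to $f^*$ with $k=2C_1n/(m+1)$. Let $x$ be feasible for the transductive relaxation, with $\|x_v\|^2=q$. By (3) and Lemma 9, some $\rho$ dominating $x$ has $\operatorname{cost}(\rho)\le Ck\log^2n\cdot Q(x)$.

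Let $\rho_0$ be the shortest-path pseudometric obtained from $\rho$ by making moves within $V_+$ and within $V_-$ free. A shortest route needs at most three paid steps, and $x$ is constant on each class. Hence $\delta\le3\rho_0$. Also $\delta\le4q$, so $\rho_1=\min(4q,3\rho_0)$ dominates $x$.

By Lemma 13 in the appendix, some $\varphi$ that is 1-Lipschitz for $\rho_1$ has $\mathbb E_{u,v\sim\mu}|\varphi(u)-\varphi(v)|\ge1/(C\sqrt{\log n})$. Shift it so that its values lie in $[0,4q]$. For $0<t<4q$ put

$$S_t=\{v:\varphi(v)>t\},\qquad R_t=\{v:\rho_1(v,V_+)>t\}.$$

The set $R_t$ separates the classes, because $\delta=4q$ between them. The set $S_t$ splits neither class, so either $S_t$ or $S_t\triangle R_t$ separates them. Both $b$ and $c$ are subadditive under symmetric difference. In either case, therefore,

$$\mathrm{opt}_{\rm tr}\,b(S_t)\le c(S_t)+2c(R_t).$$

Integration over $t$ gives

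$$\tfrac12\mathrm{opt}_{\rm tr}\,\mathbb E|\varphi(u)-\varphi(v)|\le3\operatorname{cost}(\rho_1)\le9\operatorname{cost}(\rho),$$

which proves the claim. ■

## 4. Consequences for Other Cut Problems

Theorem 4 does not involve the NCut normalization. For any feasible flow $f$, it gives $O(n/\varepsilon^2)$ triples that imply $Q\ge H_f/(1+\varepsilon)$. So an SDP with that many triangle inequalities attains, up to a factor $1+\varepsilon$, the Leighton–Rao bound for sparsest cut with arbitrary demands. The same holds for any bound certified by an expander flow.

### 4.1 The Max-Cut Problem

Let $\mathbf A$ have zero diagonal. The relaxation of Goemans and Williamson (1995) minimizes the relaxed uncut weight

$$U(\Gamma)=\tfrac12\sum_{u<v}\mathbf A(u,v)(1+\Gamma_{uv})$$

over $\Gamma\succeq0$ with unit diagonal. Its triangle inequalities are $1+s_us_v\Gamma_{uv}+s_vs_w\Gamma_{vw}+s_us_w\Gamma_{uw}\ge0$, with signs $s_u,s_v,s_w\in\{\pm1\}$.

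Let $\tau^*$ be the value of the linear relaxation that requires fractional uncut weight at least 1 on every odd cycle. By duality, $\tau^*$ is also the largest value of a fractional packing of odd cycles within the capacities $\mathbf A$.

**Corollary 11** *For $0<\varepsilon\le1$, some $O(n/\varepsilon^2)$ triangle inequalities force $U(\Gamma)\ge\tau^*/(1+\varepsilon)$.*

**Proof** Write $\Gamma$ as the Gram matrix of $x$, and give the $2n$ points $(v,\pm)$ the vectors $\pm x_v$. An odd cycle $v_0,\dots,v_{r-1}$ lifts to the path $(v_0,+),(v_1,-),\dots,(v_{r-1},+),(v_0,-)$. Its ends have squared distance 4, and the step over an edge $uv$ has squared length $2(1+\Gamma_{uv})$.

Apply Theorem 4 to an optimal packing. The resulting triples imply $4\tau^*\le4(1+\varepsilon)U(\Gamma)$. Each of them is a max-cut triangle inequality or holds automatically. ■

For graphs without an odd-$K_5$ minor, including planar graphs, $\tau^*$ equals the minimum uncut weight (Guenin, 2001). On these graphs, the sparse relaxation determines that weight within a factor $1+\varepsilon$.

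## 5. Conclusions

Adding $n$ triangle inequalities to the basic SDP relaxation of NCut lowers its worst-case gap from $\Theta(n)$ to $O(\sqrt{\log n})$. With $m$ inequalities the gap is $O((n/m)\sqrt{\log m})$, and this is as sharp as the known upper bound for the full relaxation.

Two questions remain. We do not know whether the triples can be selected in nearly linear time. We also do not know whether a nearly linear number of triples can approximate the value of the full triangle relaxation within $1+\varepsilon$ on every graph. Theorem 4 establishes this only for bounds certified by flows.

## Appendix A. Proof of Proposition 7

Lemmas 12 and 13 are a weighted form of the structure theorem of Arora, Rao and Vazirani (2009). The chaining proof through Gaussian variances follows Barak and Steurer (2016). We include proofs because we need arbitrary weights and a pseudometric that merely dominates $\delta$. The additional step is the reduction to $\lceil n/k\rceil$ points, which comes after the two lemmas.

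Fix a probability measure $\nu$ on $V$ and a configuration $x$, and let $g$ be a standard Gaussian vector. Let $a_g$ be the least number for which

$$B_g=\{v:\langle g,x_v\rangle\le a_g\}$$

has $\nu(B_g)\ge1/16$. Call $g$ *good* if $-a_{-g}-a_g\ge1/16$. If $g$ is good, then so is $-g$, and $\langle g,x_v-x_u\rangle\ge1/16$ for all $u\in B_g$ and $v\in B_{-g}$.

**Lemma 12** *If $\rho$ dominates $x$, $\operatorname{Var}_\nu(x)=1$ and $\operatorname{spr}_\nu(\rho)\le1/4$, then $g$ is good with probability at least $1/2$.*

**Proof** Call a pair $(u,v)$ *far* if $\|x_u-x_v\|\ge1/2$. Suppose that the far pairs have $\nu\times\nu$-mass below $1/2$. Then for some $u$, the set $W=\{v:\|x_v-x_u\|<1/2\}$ has $\nu(W)>1/2$. The function $\varphi=\rho(\cdot,W)$ vanishes on $W$, so

$$\mathbb E_\nu\varphi\le2\nu(W)\,\mathbb E_\nu\varphi\le\operatorname{spr}_\nu(\rho)\le1/4 .$$

But $\|x_v-x_u\|^2<2\varphi(v)+1/2$ for all $v$. This gives $\operatorname{Var}_\nu(x)<1$, a contradiction. Hence the far pairs have mass at least $1/2$.

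The points whose projection lies in $[a_g,-a_{-g}]$ have mass at least $7/8$. So if $g$ is not good, far pairs of mass at least $1/4$ satisfy $|\langle g,x_u-x_v\rangle|<1/16$. For a fixed far pair, this event has probability at most $1/(4\sqrt{2\pi})<0.1$. By Markov's inequality, $g$ fails to be good with probability at most $0.4$. ■

**Lemma 13** *If $\rho$ dominates $x$ and $\nu$ is supported on at most $N$ points, then $\operatorname{Var}_\nu(x)\le C\sqrt{\log(2N)}\operatorname{spr}_\nu(\rho)$.*

**Proof** We may assume that the variance is positive, and scale so that it is 1. Put $\eta=\operatorname{spr}_\nu(\rho)>0$ and $r=512\eta$. We may also assume that $r\le2^{-24}$, since otherwise the claim is immediate.

For good $g$, condition $\nu$ on $B_g$ and on $B_{-g}$. Both conditional measures are at most $16\nu$, so the two means of any 1-Lipschitz function differ by at most $256\eta$. By Kantorovich duality, the two measures have a coupling with mean $\rho$-distance at most $256\eta$.

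Keep only the pairs at distance at most $r$, and divide by 16. This gives a measure $\pi_g$ on $B_g\times B_{-g}$ of mass at least $1/32$, with both marginals at most $\nu$. Choose it as a function of the pair $(B_g,B_{-g})$, in such a way that $\pi_{-g}$ is the transpose of $\pi_g$. Put $\pi_g=0$ if $g$ is not good. Then $\mathbb E\pi_g$ is symmetric, and by Lemma 12 it has mass at least $1/64$.

For $u$ in the support of $\nu$ and integers $t\ge0$, define

$$Y_t(u)=\max\{\langle g,x_w-x_u\rangle:\nu(w)>0,\ \rho(u,w)\le tr\},\qquad \Phi_t=\sum_u\nu(u)\,\mathbb EY_t(u).$$

The vectors $x_w-x_u$ in this maximum have norm at most $\sqrt{tr}$. The Gaussian Poincaré inequality and the usual bound on a maximum of Gaussians give

$$\mathbb E|Y_t(u)-\mathbb EY_t(u)|\le\sqrt{tr},\qquad 0\le\Phi_t\le\sqrt{2tr\log N}. \tag{4}$$

We always have $Y_{t+1}(u)\ge Y_t(u)$. If $\pi_g(u,v)>0$, then also $Y_{t+1}(u)\ge Y_t(v)+1/16$. Therefore

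$$\Phi_{t+1}-\Phi_t\ge\mathbb E\sum_{u,v}\pi_g(u,v)\big(\tfrac1{16}+Y_t(v)-Y_t(u)\big)\ge2^{-10}-2\sqrt{tr}.$$

In the last step, the means of $Y_t$ cancel because $\mathbb E\pi_g$ is symmetric. The deviations from the means are bounded using (4) and the marginal bounds.

Put $J=\lfloor2^{-24}/r\rfloor\ge2^{-25}/r$. Each of the first $J$ increments is at least $2^{-11}$, so (4) gives $2^{-11}J\le\sqrt{2^{-23}\log N}$. Hence $1\le C\eta\sqrt{\log N}$. ■

**Proof of Proposition 7** The feasible flows form a compact convex set. So do the Gram matrices of configurations with $\mu$-mean zero and variance 1. By the minimax theorem, it suffices to bound $kQ(x)+\max_fH_f(x)$ from below for each such $x$.

Take $\rho$ from (3), and put

$$\beta=kQ(x)+\operatorname{cost}(\rho),\qquad\eta=2\beta/\mathrm{opt}.$$

We must show that $1\le C\eta\sqrt{\log(2+n/k)}$, and may assume that $\eta\le2^{-18}$. Integrating $c(S)\ge\mathrm{opt}\cdot b(S)$ over the level sets of a 1-Lipschitz function gives $\operatorname{spr}_\mu(\rho)\le\eta$.

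*A flow along long paths.* Apply Lemma 12 with $\nu=\mu$. The projection $y_v=\langle g,x_v\rangle$ has $\mathbb EQ(y)=Q(x)$. So we can fix a good $g$ with $Q(y)\le4Q(x)\le4\beta/k$.

Give each $v\in B_g$ a supply of $\mathrm{opt}\cdot\mu_v$, and let $B_{-g}$ be the sink. For any $S\subseteq V\setminus B_{-g}$, the corresponding cut has capacity

$$\mathrm{opt}\cdot\mu(B_g\setminus S)+c(S)\ge\mathrm{opt}\,\big(\mu(B_g\setminus S)+\mu(S)/16\big)\ge\mathrm{opt}/256 .$$

By the max-flow min-cut theorem, a feasible flow $h$ of value $\mathrm{opt}/256$ runs from $B_g$ to $B_{-g}$ within these supplies.

Along each of its paths, $y$ changes by at least $1/16$. On a path with fewer than $k$ edges, the squared increments of $y$ therefore sum to at least $1/(256k)$. Such paths carry a total flow of at most

$$256k\,Q(y)\le1024\beta=512\eta\cdot\mathrm{opt}\le\mathrm{opt}/512 .$$

So the paths with at least $k$ edges carry at least $\mathrm{opt}/512$.

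*A small set close to most points.* Choose $\lceil n/k\rceil$ points independently and uniformly from $V$. They meet any given path with at least $k$ edges with probability at least $1-1/e$. Hence some set $Z$ with $|Z|\le\lceil n/k\rceil$ meets paths of total flow at least $\mathrm{opt}/1024$.

Put $\varphi=\rho(\cdot,Z)$ and $\bar\varphi=\mathbb E_\mu\varphi$. If a path $P$ starts at $u_P$ and meets $Z$, then $\varphi(u_P)$ is at most the $\rho$-length of $P$. Summing over these paths, and using the edge capacities and the supplies, gives

$$\frac{\mathrm{opt}}{1024}\,\bar\varphi\le\sum_Ph_P\varphi(u_P)+\sum_Ph_P|\varphi(u_P)-\bar\varphi|\le\operatorname{cost}(\rho)+\mathrm{opt}\cdot\operatorname{spr}_\mu(\rho)\le\tfrac32\eta\cdot\mathrm{opt}.$$

Thus $\bar\varphi\le1536\eta$.

*Conclusion.* Move the mass of each point to a $\rho$-nearest point of $Z$, and call the resulting measure $\nu$. The mean distance moved is $\bar\varphi$, and $\rho$ dominates $x$. Therefore

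$$\operatorname{spr}_\nu(\rho)\le\eta+2\bar\varphi,\qquad 1=\operatorname{Var}_\mu(x)\le2\operatorname{Var}_\nu(x)+2\bar\varphi .$$

Lemma 13 with $N=\lceil n/k\rceil$ now gives $1\le C\eta\sqrt{\log(2+n/k)}$. ■
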